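# Breakdown of *s*-step gradient methods and the parity of *s*

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *s*-step General Orthogonalization Algorithm (*s*-GOA) of Alvarez-Dios, Cabaleiro and Casal is well defined when its parameter matrix $K$ has positive definite symmetric part. We ask for which other real $K$ it is well defined for every initial guess. In exact arithmetic, and for systems of order $n>2s$, we prove that the interior of the set of such $K$ depends only on the parity of $s$. For odd $s$ it consists of the definite matrices. For even $s$ it is governed by the sign of one quartic form and, if $n$ is even, it contains indefinite matrices. The cause is a periodicity property. The infimum, over all starting vectors, of the smallest singular value of the $k$th Arnoldi matrix of a real matrix $B$ takes one value for all odd $k$ and one for all even $k$, as long as $k$ is below the degree of the minimal polynomial. The second value is positive if the smallest singular value of the antisymmetric part of $B$ exceeds $\sqrt5/2$ times the norm of the symmetric part. This constant is sharp, and under this condition we find the best possible lower bound.

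*Keywords:* Iterative methods; *s*-step; Breakdown; Indefinite matrices; Krylov subspace

## 1. Introduction

The *s*-step methods of Chronopoulos and Gear [1,2] advance a Krylov iteration by $s$ dimensions at a time, in order to save communication. Each iteration has to invert an $s\times s$ Gram matrix $W_i$. Alvarez-Dios, Cabaleiro and Casal [3] brought these methods into one scheme, the *s*-GOA, which extends the algorithm of Joly [4] and depends on two matrices $H$ and $K$. Their proof that $W_i$ is nonsingular requires the symmetric part of $K$ to be positive definite.

For $s=1$ some definiteness is unavoidable. However, one of the original motivations for taking $s>1$ was to reach indefinite problems [2]. It is therefore natural to ask how the set of admissible matrices $K$ grows with $s$.

The aim of this paper is to show that it essentially does not grow, but alternates. As long as $2s$ is less than the order of the system, and up to boundary points, every odd $s$ admits the same matrices as $s=1$, and every even $s$ admits the same matrices as $s=2$. In even dimension the second class is strictly larger. We deduce this from a result on Krylov subspaces of a fixed real matrix, which also applies to GMRES and to the Full Orthogonalization Method (FOM).

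Section 2 fixes the notation and reviews earlier work. Section 3 proves the periodicity theorem and a companion result on exact singularity. Section 4 applies them to the *s*-GOA and gives an error estimate. Section 5 obtains the sharp threshold $\sqrt5/2$ for matrices with a dominant antisymmetric part. Section 6 treats particular cases, and Section 7 collects the conclusions.

## 2. Background

All data are real and all arithmetic is exact. We write $\|\cdot\|$ for the 2-norm, $\sigma_{\min}$ for the smallest singular value, and
$$M^S=\tfrac12(M+M^t),\qquad M^{aS}=\tfrac12(M-M^t).$$
We call $M$ *definite* if $M^S$ is positive or negative definite, and *indefinite* if $M^S$ has eigenvalues of both signs.

Let $Ax=b$ be a nonsingular system of order $n$ with solution $c$. Let $H^S$ be positive definite and let $N=A^tH^SA$. Of $K$ we assume only that it is nonsingular. The method of [3] is the following.

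**Algorithm 2.1** (*s*-GOA). Choose $x_0$ and set $g_0=A^tH^S(b-Ax_0)$.

**For** $i=0,1,2,\dots$ until convergence **Do**
$$
\begin{aligned}
Q_i&=\big(Kg_i\,|\,(KN)Kg_i\,|\cdots|\,(KN)^{s-1}Kg_i\big),\\
P_i&=Q_i-\textstyle\sum_{l<i}P_lW_l^{-1}P_l^tNQ_i,\\
W_i&=P_i^tNP_i,\qquad\text{solve } W_ia_i=P_i^tg_i,\\
x_{i+1}&=x_i+P_ia_i,\qquad g_{i+1}=g_i-NP_ia_i.
\end{aligned}
$$
**EndFor.**

The *s*-step Orthomin($m$) method keeps only the last $m$ terms of the sum. We set
$$C=(H^S)^{1/2}A,\qquad B=CKC^t,\qquad u_i=C(c-x_i).\tag{1}$$
Then $N=C^tC$ and $CQ_i=(Bu_i|\cdots|B^su_i)$, and the error functional of [3] is $E_i=\|u_i\|^2$. Since $B$ is congruent to $K$, it is definite or indefinite exactly when $K$ is.

Let $\chi$ be the minimal polynomial of $B$ and $d$ its degree. We assume $d\ge2$. Write $\mathcal K_k(v)=\operatorname{span}\{v,Bv,\dots,B^{k-1}v\}$. The *grade* of $v$ is $\nu(v)=\dim\mathcal K_d(v)$, and we put $U_k=\{v:\nu(v)\ge k\}$.

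For $v\in U_k$, let $V$ be an orthonormal basis of $\mathcal K_k(v)$ and $\Pi=VV^t$. The Arnoldi matrix $T_k(v)=V^tBV$ is defined up to orthogonal similarity, and
$$\sigma_{\min}(T_k(v))=\min\{\|\Pi Bu\|:u\in\mathcal K_k(v),\ \|u\|=1\}.\tag{2}$$
Its determinant and singular values are continuous on $U_k$. Its characteristic polynomial is the unique monic $\varphi$ of degree $k$ with $\varphi(B)v\perp\mathcal K_k(v)$. We define
$$\gamma_k=\gamma_k(B)=\inf_{v\in U_k}\sigma_{\min}(T_k(v)).\tag{3}$$
In particular, $\gamma_1=\min_{\|v\|=1}|\langle Bv,v\rangle|$ is positive if and only if $B$ is definite. For $k=2$ we use the quartic form
$$\Phi(v)=\langle Bv,v\rangle\langle B^2v,Bv\rangle-\langle B^2v,v\rangle\|Bv\|^2.\tag{4}$$
With $X=(v\,|\,Bv)$ we have $\Phi(v)=\det(X^tBX)$. Hence $\Phi(v)=\det(X^tX)\det T_2(v)$ on $U_2$, and $\Phi=0$ outside $U_2$.

We now recall what is known. For definite matrices, absence of breakdown and the basic error estimate go back to Eisenstat, Elman and Schultz [5]; see [3,4] for the present setting. Chronopoulos [2] gave convergence results for some indefinite matrices. As explained in [6], they rest on the fact that each iteration contains a step of the *s*-step Minimal Residual method. That argument bounds the error as long as the $W_i$ can be inverted.

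Grcar [7] and Simoncini and Szyld [8] give related conditions under which the residual decreases over several steps. For example, two consecutive steps of GMRES cannot both stagnate if $B^2$ is definite. Such conditions do not say *which* step makes progress, and this is what the *s*-GOA depends on. For an exactly antisymmetric matrix it is known that progress occurs at the even steps [9], and that the Generalized Conjugate Residual method breaks down [10].

Arbitrary residual norms and Ritz values can be prescribed if the matrix may be chosen [11,12]. Here, in contrast, the matrix is fixed and only the starting vector varies, as in Meurant's study of complete stagnation [13]. The division of polynomials in Section 3 is the implicit restart with exact shifts of Sorensen [14], run backwards. Choosing a starting vector from prescribed Ritz values is an idea used by Scott [15] for symmetric matrices. We have not found the theorems below in the literature.

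## 3. Krylov subspaces of even and odd dimension

We begin with three lemmas.

**Lemma 3.1.** *The set $U_d$ is dense in $\mathbb R^n$, and $U_{d-1}$ is connected.*

**Proof.** The complement of $U_k$ is the union of the finitely many subspaces $\ker q(B)$, where $q$ is a monic divisor of $\chi$ with $\deg q<k$. For $k\le d$ these subspaces are proper, so $U_d$ is dense.

If $v\in U_d$, the range of $q(B)$ contains the Krylov subspaces of $q(B)v$, a vector of grade $d-\deg q$. So $\ker q(B)$ has codimension at least $d-\deg q$, which is at least 2 when $k=d-1$. The complement of finitely many subspaces of codimension at least 2 is connected. □

**Lemma 3.2.** *Let $k$ be even, $v\in U_k$ and $0\ne u\in\mathcal K_k(v)$. There is $w\in U_2$ with $u\in\mathcal K_2(w)\subset\mathcal K_k(v)$. Consequently, $\sigma_{\min}(T_k(v))\ge\gamma_2$, and if $T_k(v)$ is singular then so is $T_2(w)$ for some $w\in U_2$.*

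**Proof.** Write $u=p(B)v$ with $\deg p\le k-1$. If $\deg p\le k-2$, put $q=p$. Otherwise $p$ has odd degree, so $p(z)=(z-t)q(z)$ with $t$ real. In both cases let $w=q(B)v$.

The polynomials $q$ and $zq$ are independent and have degree less than $k$. Thus $\mathcal K_2(w)$ is a plane in $\mathcal K_k(v)$, and it contains $u$. The projection of $Bu$ on this plane is no longer than its projection on $\mathcal K_k(v)$. Both consequences now follow from (2). □

For $y,v\in\mathbb R^n$ we define
$$m_{y,v}(z)=\chi(z)\,y^t(zI-B)^{-1}v.\tag{5}$$
Since $\chi(B)=0$, this is a polynomial of degree at most $d-1$.

**Lemma 3.3.** *Let $\varphi$ be a real polynomial and $0\le j\le d$. Then:*

(a) *$y\perp\mathcal K_j(v)$ if and only if $\deg m_{y,v}\le d-1-j$.*

(b) *$m_{y,\varphi(B)v}\equiv\varphi\,m_{y,v}\pmod\chi$.*

(c) *If $\varphi$ is coprime to $\chi$ and divides $m_{y,v}$, then $v'=\varphi(B)^{-1}v$ has the same grade as $v$, and $m_{y,v'}=m_{y,v}/\varphi$.*

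**Proof.** (a) For large $z$ we have $m_{y,v}(z)/\chi(z)=\sum_{l\ge0}\langle B^lv,y\rangle z^{-l-1}$.

(b) The matrix $(\varphi(z)I-\varphi(B))(zI-B)^{-1}$ is a polynomial in $z$.

(c) The matrix $\varphi(B)$ is invertible and commutes with $B$, so the grade is unchanged. By (b), $\varphi\,m_{y,v'}\equiv m_{y,v}\pmod\chi$. We may cancel $\varphi$, and both remaining sides have degree less than $d$. □

We can now prove the periodicity theorem.

**Theorem 3.1.** *For $1\le k\le d-1$,*
$$\gamma_k=\begin{cases}\gamma_1&\text{if $k$ is odd},\\ \gamma_2&\text{if $k$ is even}.\end{cases}\tag{6}$$
*Moreover $\gamma_2\ge\gamma_1$, with equality if $d$ is odd.*

**Proof.** For a unit vector $u\in\mathcal K_k(v)$ we have $\|\Pi Bu\|\ge|\langle Bu,u\rangle|$. Hence $\gamma_k\ge\gamma_1$ for all $k\le d$. By Lemma 3.2, $\gamma_k\ge\gamma_2$ for even $k$. It is therefore enough to prove that
$$\gamma_k\le\gamma_j\quad\text{if } j\le k\le d-1 \text{ and either $k-j$ is even or $d-1-j$ is odd.}\tag{7}$$

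Fix $v\in U_d$ and $\varepsilon>0$. Let $\Pi$ be the projector on $\mathcal K_j(v)$, and let $u\in\mathcal K_j(v)$ be a unit vector with $\|\Pi Bu\|=\sigma_{\min}(T_j(v))$. The vector $y=(I-\Pi)Bu$ belongs to the orthogonal complement $\mathcal Y$ of $\mathcal K_j(v)$ in $\mathcal K_d(v)$.

By Lemma 3.3(a), the linear map $y'\mapsto m_{y',v}$ is injective on $\mathcal Y$, and its values have degree at most $d-1-j$. Since $\dim\mathcal Y=d-j$, it maps $\mathcal Y$ onto the space of all such polynomials. So there is $y'\in\mathcal Y$ with $\|y-y'\|<\varepsilon$ for which $m_{y',v}$ has degree exactly $d-1-j$ and is coprime to $\chi$.

A real polynomial has real divisors of every even degree up to its own. If its degree is odd, it has real divisors of every degree up to its own. In either case of (7), $m_{y',v}$ thus has a real divisor $\varphi$ of degree $k-j$. Put $v'=\varphi(B)^{-1}v\in U_d$. Then
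$$\mathcal K_j(v)=\varphi(B)\mathcal K_j(v')\subset\mathcal K_k(v').$$
By Lemma 3.3(c), $m_{y',v'}$ has degree $d-1-k$, so $y'\perp\mathcal K_k(v')$.

Let $\Pi'$ be the projector on $\mathcal K_k(v')$. From $Bu=\Pi Bu+(y-y')+y'$ we obtain
$$\gamma_k\le\|\Pi'Bu\|\le\sigma_{\min}(T_j(v))+\varepsilon .$$
As $\varepsilon$ is arbitrary and $U_d$ is dense, (7) follows by continuity. □

**Observation.** With complex starting vectors, the polynomial $m_{y',v}$ has divisors of every degree up to its own, and the same argument gives $\gamma_k=\gamma_1$ for all $k<d$. The difference between even and odd dimensions is due to real arithmetic.

The equality $\gamma_k=0$ does not yet provide a singular $T_k(v)$. For that purpose we study the polynomial $n_y=m_{y,y}$, whose leading term is $\|y\|^2z^{d-1}$. Let $Y$ be the set of $y$ for which $n_y$ is coprime to $\chi$.

**Lemma 3.4.** *The set $Y$ is the complement of the zero set of a nonzero polynomial. If $y\in Y$ and $\varphi$ is a real monic divisor of $n_y$ of degree $k\ge1$, then $v=\varphi(B)^{-1}y$ belongs to $U_d$, and $\varphi$ is the characteristic polynomial of $T_k(v)$.*

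**Proof.** Let $\lambda$ be an eigenvalue of $B$. Let $F$ be the value at $B$ of the polynomial $\chi(z)/(z-\lambda)$. Then $F\ne0$ and $n_y(\lambda)=y^tFy$. Suppose that this form vanishes for all real $y$, so that $F^t=-F$.

If $\lambda$ is real, then $F$ is real, antisymmetric and has only real eigenvalues. Hence $F=0$. If $\lambda$ is not real, then $F\bar F=0$, because the product of the two corresponding polynomials is divisible by $\chi$. Hence $FF^*=-F\bar F=0$, and again $F=0$. Both conclusions are false, so the polynomial $\prod_\lambda n_y(\lambda)$ in $y$ is nonzero. This proves the first assertion.

If $q$ is the minimal polynomial of $y$, then $q(z)\,y^t(zI-B)^{-1}y$ is a polynomial, so $\chi/q$ divides $n_y$. Therefore $Y\subset U_d$. By Lemma 3.3(c), $v\in U_d$ and $\deg m_{y,v}=d-1-k$. Thus $\varphi(B)v=y\perp\mathcal K_k(v)$. □

**Theorem 3.2.** *Let $B$ be nonsingular and $1\le k\le d-1$. Suppose that either $k$ is odd and $B$ is indefinite, or $k$ is even and $\Phi$ takes a negative value. Then $T_k(v)$ is singular for some $v$ of grade at least $d-1$.*

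**Proof.** By Lemma 3.1, it suffices to show that $\det T_k$ takes both signs on $U_d$. By Lemma 3.4, the product of the roots of any real divisor of degree $k$ of $n_y$, with $y\in Y$, is a value of $\det T_k$ on $U_d$.

If $\Phi(v)<0$, then $T_2(v)$ has real eigenvalues of opposite signs. So $B$ is indefinite in both cases of the theorem. The same holds for $B^{-1}$, since $(B^{-1})^S=B^{-1}B^SB^{-t}$.

Let $Y'=\{y\in Y:n_y(0)\ne0\}$. By (5), the product of all the roots of $n_y$ is
$$(-1)^d\chi(0)\,\langle B^{-1}y,y\rangle/\|y\|^2.\tag{8}$$
Hence $Y'$ is also the complement of the zero set of a nonzero polynomial $R$, and (8) takes both signs on $Y'$. This settles the case $k=d-1$.

Let now $k\le d-2$. We use the following fact.

($*$) *A real polynomial of degree $M$ with no zero root has, for each even $l<M$, a real divisor of degree $l$ whose roots have positive product.*

To see this, group the roots into conjugate pairs and pairs of real roots of equal sign. At most two roots are left over, and exactly one if $M$ is odd.

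Suppose that $k$ is odd. Choose $y\in Y'$ for which (8) is negative. Then $n_y$ has a negative root $t$. Apply ($*$) to $n_y/(z-t)$ with $l=k-1$, and multiply the resulting divisor by $z-t$. This gives a negative value of $\det T_k$. The same argument for $-B$, which has the same Krylov subspaces, gives a positive value.

Suppose that $k$ is even. Applying ($*$) to any $n_y$ with $y\in Y'$ gives a positive value. To obtain a negative one, let $\varphi_v$ be the characteristic polynomial of $T_2(v)$. With $X=(v\,|\,Bv)$, the map
$$G(v)=\det(X^tX)\,\varphi_v(B)v=\det(X^tX)B^2v-X\operatorname{adj}(X^tX)X^tB^2v$$
is polynomial in $v$.

The composition $R\circ G$ is not identically zero. Indeed, take $y_0\in Y'$ and a real monic quadratic divisor $\varphi$ of $n_{y_0}$. By Lemma 3.4, $G(\varphi(B)^{-1}y_0)$ is a nonzero multiple of $y_0$, and so it lies in $Y'$.

Consequently, the nonempty open set where $\Phi<0$ contains a vector $v$ such that $y=\varphi_v(B)v\in Y'$. Since $y\perp\mathcal K_2(v)$, parts (a) and (b) of Lemma 3.3 give $n_y=\varphi_v\,m_{y,v}$, with $\deg m_{y,v}=d-3$. The roots of $\varphi_v$ have negative product. Apply ($*$) to $m_{y,v}$ with $l=k-2$, and multiply by $\varphi_v$. This gives the required negative value. □

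## 4. Breakdown and convergence of the *s*-GOA

Let $\nu=\nu(u_0)$. If $s$ does not divide $\nu$, the last matrix $W_i$ is necessarily singular, because the Krylov subspace is exhausted. In that iteration we take any solution of the consistent system $W_ia_i=P_i^tg_i$.

We say that the method *breaks down at iteration $i$* if $W_i$ is the first singular Gram matrix and $s(i+1)\le\nu$. The last inequality is the dimension hypothesis of [3, Lemma 3.2].

Let $\mathcal L_i$ be the span of the columns of $CP_0,\dots,CP_{i-1}$. By Algorithm 2.1, $CP_i$ is the component of $CQ_i$ orthogonal to $\mathcal L_i$, and $u_i$ is the component of $u_0$ orthogonal to $\mathcal L_i$. Hence
$$\mathcal L_{i+1}=\mathcal L_i+B\mathcal K_s(u_i),\qquad\operatorname{rank}W_i=\dim\mathcal L_{i+1}-\dim\mathcal L_i.\tag{9}$$

The next lemma is the *s*-step form of the link between stagnation and singular Arnoldi matrices found by Brown [16].

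**Lemma 4.1.** *Let $i\ge1$ and $k=si<\nu$, and suppose that $\mathcal L_i=B\mathcal K_k(u_0)$. If $T_k(u_0)$ is nonsingular, then $\mathcal L_{i+1}=B\mathcal K_{k+s}(u_0)$. Otherwise $W_i$ is singular.*

**Proof.** We have $u_i=p(B)u_0$ with $p(0)=1$ and $\deg p\le k$. This vector is nonzero, and it spans the orthogonal complement of $B\mathcal K_k(u_0)$ in $\mathcal K_{k+1}(u_0)$.

The matrix $T_k(u_0)$ is singular exactly when some nonzero vector of $\mathcal K_k(u_0)$ is orthogonal to $B\mathcal K_k(u_0)$. This happens exactly when $u_i\in\mathcal K_k(u_0)$, that is, when $\deg p<k$.

If $\deg p=k$, then (9) gives $\mathcal L_{i+1}=B\mathcal K_{k+s}(u_0)$. If $\deg p<k$, it gives $\mathcal L_{i+1}\subset B\mathcal K_{k+s-1}(u_0)$, and so $\operatorname{rank}W_i<s$. □

**Theorem 4.1.**

(a) *Suppose that either $s$ is odd and $K$ is definite, or $s$ is even and $\Phi$ has no zero in $U_2$. Then, for every $x_0$, the s-GOA does not break down, and it reaches the solution in $\lceil\nu/s\rceil$ iterations.*

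(b) *Suppose that $d>2s$, and that either $s$ is odd and $K$ is indefinite, or $s$ is even and $\Phi$ takes a negative value. Then, for some $x_0$, the s-GOA breaks down at iteration 1. So does the s-step Orthomin($m$) method, for every $m\ge1$.*

**Proof.** (a) All the matrices $T_{si}(u_0)$ with $si<\nu$ are nonsingular. For odd $s$ this follows from $\gamma_1>0$, and for even $s$ from Lemma 3.2. Since $\mathcal L_1=B\mathcal K_s(u_0)$, Lemma 4.1 gives by induction $\mathcal L_i=B\mathcal K_{si}(u_0)$ for $i\le\lceil\nu/s\rceil$.

By (9), $W_i$ is nonsingular whenever $s(i+1)\le\nu$. For $i=\lceil\nu/s\rceil$ we have $u_0\in\mathcal K_\nu(u_0)=\mathcal L_i$, because $B$ is nonsingular. Thus $u_i=0$.

(b) Theorem 3.2 gives a vector $v$ of grade at least $d-1\ge2s$ for which $T_s(v)$ is singular. Take $x_0=c-C^{-1}v$. Then $W_0$ is nonsingular, and $W_1$ is singular by Lemma 4.1. Truncation with $m\ge1$ does not affect $W_0$ or $W_1$. □

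The sign conditions in (a) and (b) leave out only boundary cases, as the following corollary shows. Fix $A$ and $H$. Let $\mathcal F_s$ be the set of nonsingular $K$ for which the *s*-GOA does not break down for any $x_0$.

**Corollary 4.1.** *Let $n>2s$. If $s$ is odd, the interior of $\mathcal F_s$ is the set of definite matrices. If $s$ is even, it is the interior of the set of $K$ for which $\Phi$ has no zero in $U_2$. In particular, it is the same for all even $s<n/2$.*

**Proof.** Let $\mathcal A$ be the set of nonsingular $K$ that satisfy the hypothesis of Theorem 4.1(a), so that $\mathcal A\subset\mathcal F_s$. We claim that every nonsingular $K\notin\mathcal A$ is a limit of matrices that satisfy the sign condition in (b). For odd $s$ this is clear.

For even $s$, take a unit vector $v\in U_2$ with $\Phi(v)=0$, and complete it to an orthonormal basis $v,w$ of $\mathcal K_2(v)$. Replacing $B$ by $B+\varepsilon vw^t$ leaves $Bv$ unchanged. It changes $\det T_2(v)$ by $-\varepsilon\langle Bv,w\rangle$, where $\langle Bv,w\rangle\ne0$. Since $K\mapsto B$ is a linear bijection, the claim follows.

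The sign condition in (b) is open, and matrices with $d=n$ are dense. So $K$ is a limit of matrices outside $\mathcal F_s$. Therefore the interior of $\mathcal F_s$ is contained in $\mathcal A$, and the two sets have the same interior. □

We also have an error estimate.

**Theorem 4.2.** *Under the hypothesis of Theorem 4.1(a),*
$$E_i\le E_0\left(1-\frac{\gamma_1^2}{\|B\|^2}\right)^{\lceil si/2\rceil}\left(1-\frac{\gamma_2^2}{\|B\|^2}\right)^{\lfloor si/2\rfloor}.\tag{10}$$

**Proof.** Let $w_k$ be the component of $u_0$ orthogonal to $B\mathcal K_k(u_0)$. Then $u_i=w_{si}$, and $w_k=0$ for $k\ge\nu$. For $1\le k\le\nu$, put $\gamma=\gamma_1$ if $k$ is odd and $\gamma=\gamma_2$ if $k$ is even. We show that
$$\|w_k\|^2\le\left(1-\gamma^2/\|B\|^2\right)\|w_{k-1}\|^2.\tag{11}$$

This is clear if $\gamma=0$. Otherwise $\sigma_{\min}(T_k(u_0))\ge\gamma>0$. Since $w_{k-1}\in\mathcal K_k(u_0)$, there is $x\in\mathcal K_k(u_0)$ with $\Pi Bx=w_{k-1}$ and $\|x\|\le\|w_{k-1}\|/\gamma$. Then $\langle Bx,w_{k-1}\rangle=\|w_{k-1}\|^2$, and
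$$\|w_k\|^2\le\min_t\|w_{k-1}-tBx\|^2=\|w_{k-1}\|^2-\|w_{k-1}\|^4/\|Bx\|^2 .$$
This gives (11), and (10) is the product of these inequalities. □

Replacing $\gamma_2$ by $\gamma_1$ in (10) gives the classical estimate of [5], which is empty for indefinite matrices.

**Remark.** If $n\ge3$ and $B$ has no real eigenvalue, the condition $\gamma_2>0$ can be expressed by matrix inequalities. In this case $U_2=\mathbb R^n\setminus\{0\}$, so the infimum (3) is attained. The matrix $T_2(v)$ is singular exactly when, for some $(a,b)\ne(0,0)$, both forms
$$\langle B(aI+bB)v,v\rangle,\qquad\langle B(aI+bB)v,Bv\rangle$$
vanish at $v$. For $n\ge3$, two real quadratic forms have no common nontrivial zero if and only if some linear combination of them is positive definite [17]. Thus $\gamma_2>0$ if and only if, for every $(a,b)\ne(0,0)$, there is $(a',b')$ such that $(a'I+b'B)^tB(aI+bB)$ is definite.

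## 5. Matrices with a dominant antisymmetric part

We now exhibit an open set of matrices with $\gamma_2>0$ that, for even $n$, includes indefinite ones. For $\delta\ge0$ and $\sigma>\sqrt5\,\delta/2$, define the positive number
$$
g(\sigma,\delta)=\begin{cases}\dfrac{2\sqrt{5\sigma^2-4\delta^2}-3\delta}{5}&\text{if }\sigma\le2\delta,\\[2mm] \sigma-\delta&\text{if }\sigma\ge2\delta.\end{cases}\tag{12}
$$

**Theorem 5.1.** *Let $\|B^S\|\le\delta$ and $\sigma_{\min}(B^{aS})\ge\sigma>\frac{\sqrt5}{2}\delta$. Then*
$$\sigma_{\min}(T_k(v))\ge g(\sigma,\delta)\quad\text{for every even $k$ and every }v\in U_k.\tag{13}$$
*Consequently, for even $s$ the s-GOA never breaks down, and*
$$E_i\le E_0\left(1-g(\sigma,\delta)^2/\|B\|^2\right)^{si/2}.$$

**Proof.** By Lemma 3.2 and Theorems 4.1 and 4.2, it suffices to prove (13) for $k=2$. Write $D=B^S$ and $S=B^{aS}$. Let $v\in U_2$ be a unit vector, and let $v,w$ be an orthonormal basis of $\mathcal K_2(v)$, with projector $\Pi$. In this basis,
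$$T_2(v)=D_2+\tau J,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\tau=\langle Sv,w\rangle,$$
where $D_2$ is the compression of $D$. Denote the eigenvalues of $D_2$ by $\mu\pm\rho$, with $\rho\ge0$. Replacing $B$ by $-B$ if necessary, we may assume $\mu\ge0$. Then $\mu+\rho\le\delta$.

Since $Bv\in\mathcal K_2(v)$, we have $(I-\Pi)Sv=-(I-\Pi)Dv$. Therefore
$$\sigma^2\le\|Sv\|^2=\tau^2+\|Dv\|^2-\|\Pi Dv\|^2\le\tau^2+\delta^2-(\rho-\mu)^2.\tag{14}$$

The matrix $\mu I+\tau J$ is $\sqrt{\mu^2+\tau^2}$ times a rotation, and $D_2-\mu I$ is $\rho$ times a reflection. The singular values of their sum are $\big|\sqrt{\mu^2+\tau^2}\pm\rho\big|$. By (14),
$$\sigma_{\min}(T_2(v))\ge\sqrt{\sigma^2-\delta^2+\mu^2+(\rho-\mu)^2}-\rho .$$
The right side decreases with $\rho$. So it is at least its value at $\rho=\delta-\mu$, namely
$$h(\mu)=\sqrt{\sigma^2-4\delta\mu+5\mu^2}+\mu-\delta .\tag{15}$$

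The function $h$ is convex, and $h'(0)=1-2\delta/\sigma$. If $\sigma\ge2\delta$, its minimum over $\mu\ge0$ is $h(0)=\sigma-\delta$. Otherwise put $\omega=\sqrt{5\sigma^2-4\delta^2}$. Then $h'$ vanishes at $\mu=(4\delta-\omega)/10$, where the square root in (15) equals $\omega/2$ and $h=(2\omega-3\delta)/5$. This proves (13). □

Neither the threshold nor the bound can be improved, at any even step.

**Theorem 5.2.** *Let $\sigma>\delta>0$ and let $k$ be even. There is a nonsingular matrix $B$ with $\|B^S\|=\delta$, $\sigma_{\min}(B^{aS})=\sigma$, $d>2k$ and $(B^2)^S$ negative definite, such that:*

(a) *if $\sigma>\sqrt5\,\delta/2$, then $\gamma_k=g(\sigma,\delta)$;*

(b) *if $\sigma=\sqrt5\,\delta/2$, then $\gamma_k=0$;*

(c) *if $\sigma<\sqrt5\,\delta/2$, then the s-GOA with $s=k$ breaks down for some $x_0$.*

**Proof.** For $0\le\mu\le\delta/4$, set
$$\alpha=2\mu-\delta,\qquad\eta=\sqrt{\delta^2-\alpha^2},\qquad\tau=\sqrt{\sigma^2-\eta^2}>0.$$
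Let $B_0=D+S$, where
$$
D=\begin{pmatrix}\alpha&0&\eta&0\\0&\delta&0&0\\ \eta&0&-\alpha&0\\0&0&0&0\end{pmatrix},\qquad
S=\begin{pmatrix}0&-\tau&\eta&0\\ \tau&0&0&-\eta\\-\eta&0&0&-\tau\\0&\eta&\tau&0\end{pmatrix}.
$$
Then $\|D\|=\delta$ and $S^tS=\sigma^2I$. So $B_0$ is nonsingular, and $(B_0^2)^S=D^2-\sigma^2I$ is negative definite.

Let $B$ be the direct sum of $B_0$ and $k+1$ blocks $\beta_lJ$, with distinct $\beta_l\ge\sigma$. Then $d>2k$, and $B$ has the other stated properties. It arises in (1) from $K=C^{-1}BC^{-t}$. Since $Be_1=\alpha e_1+\tau e_2$,
$$T_2(e_1)=\begin{pmatrix}\alpha&-\tau\\ \tau&\delta\end{pmatrix},\qquad\sigma_{\min}(T_2(e_1))=|h(\mu)|,$$
with $h$ as in (15).

In case (a), take for $\mu$ the minimizer of $h$ found above, which lies in $[0,\delta/4)$. Together with Theorem 5.1 this gives $\gamma_2=g(\sigma,\delta)$, and Theorem 3.1 gives the same value for $\gamma_k$.

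In the other two cases take $\mu=\delta/4$. Then
$$\det T_2(e_1)=\alpha\delta+\tau^2=\sigma^2-\tfrac54\delta^2.$$
Now (b) follows from Theorem 3.1, and (c) from Theorem 4.1(b). □

**Observation.** The condition that $B^2$ be definite prevents two consecutive steps of stagnation [7,8]. Theorem 5.2(c) shows that it does not prevent breakdown, for any even $s$. A margin repairs this. Write $T_2(v)=(t_{lm})$ in an orthonormal basis that starts with $v$. Then $\langle B^2v,v\rangle=t_{11}^2+t_{12}t_{21}$, and so
$$\det T_2(v)=t_{11}^2+t_{11}t_{22}-\langle B^2v,v\rangle\ge-\langle B^2v,v\rangle-\tfrac14\|B^S\|^2 .$$
Hence Theorem 4.1(a) applies for all even $s$ if $(B^2)^S+\frac14\|B^S\|^2I$ is negative definite. The matrices in Theorem 5.2(c) show that $\frac14$ cannot be lowered.

## 6. Particular cases

### 6.1. *s*-Generalized Conjugate Residual Algorithm

Take $H=I$ and $K=A^{-t}$. Then $C=A$, $B=A$, and $u_i$ is the residual. Table 1 lists the consequences of Theorems 4.1 and 5.1.

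**Table 1.** Breakdown of the *s*-Generalized Conjugate Residual Algorithm, for nonsingular $A$ with $d>2s$.

| Matrix $A$ | $s$ odd | $s$ even |
|---|---|---|
| Definite | Never | Never |
| Indefinite, $\Phi$ without zeros in $U_2$ | For some $x_0$ | Never |
| Indefinite, $\sigma_{\min}(A^{aS})>\frac{\sqrt5}{2}\Vert A^S\Vert$ | For some $x_0$ | Never |
| $\Phi$ negative somewhere | For some $x_0$ | For some $x_0$ |

Symmetric indefinite matrices belong to the last row. Indeed, $\Phi(v)<0$ when $v$ is the sum of two eigenvectors whose eigenvalues have opposite signs. Statements that the method converges for all nonsingular symmetric matrices must therefore exclude some initial guesses, or allow dependent directions to be discarded.

### 6.2. GMRES and FOM

Consider a nonsingular system $Bx=f$ with solution $x^*$ and initial guess zero. GMRES stagnates at step $k$, and the FOM iterate fails to exist, exactly when $T_k(f)$ is singular [16].

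If $B$ is indefinite, Theorem 3.2 shows that stagnation can occur at any prescribed odd step $k<d$. If $\Phi$ takes a negative value, the same holds for every even step $k<d$.

If instead $\gamma_2>0$, then (11) gives a fixed reduction of the residual at each even step. The FOM iterate $x_k$ then exists for every even $k\le\nu(f)$. For any $x\in\mathcal K_k(f)$ we have $\Pi B(x_k-x)=\Pi B(x^*-x)$, and hence
$$\|x^*-x_k\|\le\left(1+\frac{\|B\|}{\gamma_2}\right)\min_{x\in\mathcal K_k(f)}\|x^*-x\| .$$
By Theorem 3.1, an indefinite matrix can have $\gamma_2>0$ only if $d$ is even.

### 6.3. A centred difference matrix

Let $n$ be even, and let
$$A=\frac{n+1}{2}\operatorname{tridiag}(-1,0,1)+\operatorname{diag}(q_1,\dots,q_n),\qquad|q_l|\le1,$$
where the $q_l$ take both signs. This matrix arises from centred differences for $u'+qu$. It is indefinite, and $d=n$ because it is unreduced tridiagonal. Moreover,
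$$\sigma_{\min}(A^{aS})=(n+1)\sin\frac{\pi}{2(n+1)}\ge\frac32 .$$
By Theorem 5.1, $\gamma_2(A)\ge g(3/2,1)>0.47$, independently of $n$. The method of Section 6.1 never breaks down for even $s$. For each odd $s<n/2$, it breaks down for some initial guess.

## 7. Conclusions and future work

For real systems of order $n>2s$, the interior of the set of matrices $K$ for which the *s*-GOA never breaks down depends only on the parity of $s$. Odd values admit only definite matrices. Even values also admit matrices for which the antisymmetric part of $B$ dominates the symmetric part by the sharp factor $\sqrt5/2$. Both facts reflect the periodicity of the constants $\gamma_k$. For problems of this second kind, the results give a reason to choose $s$ even.

Three questions remain open here. First, in the boundary cases where $K^S$ is singular and semidefinite, or where $\Phi\ge0$ has a zero in $U_2$, we have shown that $\gamma_s=0$ for $s$ of the corresponding parity, provided $s<d$. We have not decided when exact breakdown occurs in those cases. Second, Theorem 4.1(a) concerns the untruncated method, and we do not know whether it extends to the *s*-step Orthomin($m$) method. Third, we have not considered the effect of rounding errors.
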